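# Restricted Distortion Risk Measures: A Threshold at Two Scenarios per Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We classify the risk measures that satisfy the axioms of a distortion risk measure on the affine functions of an uncertain vector. We assume that this vector takes $N$ equally likely values in generic position in $\mathbb R^d$, with $d\ge3$, and show that the answer changes abruptly at $N=2d$. If $N<2d$, every such risk measure is a weighted sum of order statistics with unique, possibly negative, weights. Its uncertainty set is then a scaled permutahull, and all the axioms except monotonicity extend to all random variables. If $N>2d$, law invariance imposes no restriction, and these risk measures form an explicit polytope of Choquet integrals, whose dimension already exceeds $4^d$ at $N=2d+1$. Both results rest on a version of Schmeidler's representation theorem for affine random variables, which fails for $d=2$. The case $N=2d$ remains open. We also show that, for arbitrary scenario sets, deciding whether an expanded permutahull gives a monotone risk measure is coNP-complete.

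*Keywords:* Risk management; Robust optimization; Distortion risk measures; Choquet integral

## 1. Introduction

Distortion risk measures are the coherent risk measures (Artzner et al., 1999) that are also comonotonic and law invariant. When these axioms hold for all random variables, the risk measure is a weighted average of quantiles (Kusuoka, 2001; Acerbi, 2002). For $N$ equally likely scenarios in $\mathbb R^d$, the associated robust uncertainty set is a *permutahull* (Bertsimas and Brown, 2009). A linear optimization problem, however, only involves affine functions of the uncertain data, and these form a subspace of dimension $d+1$. It is natural to ask what the axioms imply when they are imposed on this subspace alone.

Lagos et al. (2015) showed that they can imply less. Expanding a permutahull around the mean gives a *restricted* distortion risk measure as long as the expansion stays in the convex hull of the scenarios. A computer-assisted example shows that this measure need not extend to a distortion risk measure on all random variables. Their description of the restricted class is an inclusion (their Corollary 5.5), and it leaves open whether these *epsilon scalings* are the only restricted distortion risk measures.

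We answer this question for generic scenario sets with $d\ge3$ and $N\neq2d$. The genericity condition holds almost surely for an independent sample from any distribution with a density. If $N<2d$, the epsilon scalings are the only examples (Theorem 5.1 and Corollary 5.4). Thus the quantile representation survives on a generic subspace of little more than half the full dimension, and only the signs of the weights are lost. If $N>2d$, the restricted class is a polytope of dimension

$$D(N,d):=d+\sum_{i=2}^{d}\binom Ni+\binom{N-1}{d},\tag{1}$$

whereas the epsilon scalings have only $N-1$ parameters (Theorem 4.1). For $d=10$, the class has dimension $18$ when $N=19$ and dimension $1{,}233{,}320$ when $N=21$.

The classical proofs evaluate the risk measure on indicator variables. Schmeidler (1986) obtains a capacity in this way, and extensions of his theorem such as Zhou (1998) and Cerreia-Vioglio et al. (2012) work on lattices of functions. A generic proper subspace of affine random variables contains no nonconstant indicator and is not a lattice. It is not closed under rearrangement either, which separates our problem from the extension theory for law invariant measures (e.g. Koch-Medina and Munari, 2014). We therefore work with the changes in slope of the risk measure at portfolios for which two scenarios are tied.

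Several of our tools are known. The subdivision of portfolios by the order they induce on the scenarios is the sweep arrangement (Padrol and Philippe, 2024). Describing a polytope by edge lengths that close up around each two-dimensional face is standard in the theory of Minkowski summands (e.g. McMullen, 1973). The dimension count that makes law invariance vacuous for $N>2d$ is an affine version of the uniqueness theorem for unlabeled sensing (Unnikrishnan et al., 2018). The main new step is the converse: law invariance determines the form of a comonotonic risk measure as soon as $N<2d$.

Section 2 fixes the notation and defines generic scenario sets. Section 3 shows that, for such sets and $d\ge3$, comonotonicity on affine random variables yields a Choquet integral. Section 4 treats the case $N>2d$. Section 5 treats the case $N<2d$ and contains our main theorem. Finally, Section 6 determines the complexity of checking the containment condition for epsilon scalings, a question also raised by Lagos et al. (2015).

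## 2. Notation and Background on Restricted Risk Measures

An apostrophe denotes transposition, $e$ is the vector of ones and $e_i$ is the $i$-th unit vector. We let $[N]:=\{1,\dots,N\}$ and abbreviate $S\cup\{i\}$ and $S\setminus\{i\}$ to $S+i$ and $S-i$. For $v\in\mathbb R^N$ we let $v(S):=\sum_{i\in S}v_i$ and write $v_{[1]}\ge\dots\ge v_{[N]}$ for its sorted entries. For a permutation $\sigma$, the rearrangement $v\circ\sigma$ has entries $v_{\sigma(i)}$.

Let $\Omega=\{\omega^1,\dots,\omega^N\}$ be a set of equally likely scenarios that affinely spans $\mathbb R^d$. A random variable is a vector $v\in\mathbb R^N$. The affine random variables and the centered ones are

$$\mathcal V:=\left\{(x'\omega^i+x_0)_{i\in[N]}: x\in\mathbb R^d,\ x_0\in\mathbb R\right\},\qquad \mathcal W:=\{v\in\mathcal V:e'v=0\}.$$

These spaces have dimensions $d+1$ and $d$.

**Definition 2.1.** *Let $\mathcal L$ be $\mathcal V$ or $\mathbb R^N$. A function $\rho:\mathcal L\to\mathbb R$ is a* distortion risk measure on $\mathcal L$ *if the following hold for all $u,v\in\mathcal L$.*

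- *(C1) $\rho$ is convex.*
- *(C2) $\rho(tv)=t\rho(v)$ for $t>0$.*
- *(C3) $\rho(v+te)=\rho(v)+t$ for $t\in\mathbb R$.*
- *(C4) $\rho(u)\le\rho(v)$ if $u\le v$.*
- *(D1) $\rho(u+v)=\rho(u)+\rho(v)$ if $(u_i-u_j)(v_i-v_j)\ge0$ for all $i,j$.*
- *(D2) $\rho(u)=\rho(v)$ if $u$ is a rearrangement of $v$.*

For $q\in\mathbb R^N$ let $\rho_q(v):=\sum_rq_rv_{[r]}$, and let $\Pi_q$ be the convex hull of the points $\sum_iq_{\sigma(i)}\omega^i$ over all permutations $\sigma$. Let

$$\check\Delta^N:=\{q:e'q=1,\ q_1\ge\dots\ge q_N\},\qquad\widehat\Delta^N:=\{q\in\check\Delta^N:q_N\ge0\}.$$

The *epsilon scaling* of a risk measure $\rho$ by $\epsilon\ge0$ is $\epsilon\rho+(1-\epsilon)\mathbb E$. The following facts are from Bertsimas and Brown (2009), Natarajan et al. (2009) and Lagos et al. (2015).

**Theorem 2.2.**

1. *The distortion risk measures on $\mathbb R^N$ are the functions $\rho_q$ with $q\in\widehat\Delta^N$. Their epsilon scalings are the functions $\rho_q$ with $q\in\check\Delta^N$, and these satisfy (C1)–(C3), (D1) and (D2) on $\mathbb R^N$.*
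2. *A function $\rho$ satisfies (C1)–(C3) on $\mathcal V$ if and only if its value at $(x'\omega^i+x_0)_i$ is $x_0+\max_{\omega\in\mathcal U(\rho)}x'\omega$ for a nonempty compact convex set $\mathcal U(\rho)$. It then satisfies (C4) on $\mathcal V$ if and only if $\mathcal U(\rho)\subseteq\operatorname{conv}(\Omega)$.*
3. *If $q\in\check\Delta^N$, then $\mathcal U(\rho_q)=\Pi_q$.*

We call $q\in\check\Delta^N$ *admissible* if $\Pi_q\subseteq\operatorname{conv}(\Omega)$.

### 2.1. Choquet Integrals

A *set function* is any map $c:2^{[N]}\to\mathbb R$ with $c(\emptyset)=0$. An ordering $\pi$ of $[N]$ has *initial segments* $S_r:=\{\pi(1),\dots,\pi(r)\}$, and its *marginal vector* $p^\pi$ is given by $p^\pi_{\pi(r)}:=c(S_r)-c(S_{r-1})$. The Choquet integral of $v$ is

$$C_c(v):=(p^\pi)'v\qquad\text{for any $\pi$ with }v_{\pi(1)}\ge\dots\ge v_{\pi(N)}.$$

It is well defined, continuous and linear in $c$. It satisfies (C2) and (D1), and it satisfies (C3) exactly when $c([N])=1$. The function $\rho_q$ is the Choquet integral for $c(S)=q_1+\dots+q_{|S|}$.

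Suppose that $\pi$ lists a set $A$, then $i$ and then $j$, and that $\bar\pi$ is obtained from $\pi$ by exchanging $i$ and $j$. Then

$$p^\pi-p^{\bar\pi}=\kappa_c(A,i,j)\,(e_i-e_j),\qquad \kappa_c(A,i,j):=c(A+i)+c(A+j)-c(A)-c(A+i+j).\tag{2}$$

### 2.2. Generic Scenario Sets

Let $t(v)$ be $N$ minus the number of distinct entries of $v$. A *twin* of $v\in\mathcal V$ is a rearrangement of $v$ that belongs to $\mathcal V$ and differs from $v$. Let $Z_r$ be the set of $v\in\mathcal W$ that have a twin and satisfy $t(v)\ge r$. This set is semialgebraic. It is invariant under positive scaling and does not contain $0$, so it is either empty or of dimension at least one.

**Definition 2.3.** *The set $\Omega$ is* generic *if the following hold.*

- *(G1) For every forest on $[N]$ with at most $d$ edges, the vectors $\omega^i-\omega^j$ along its edges are linearly independent.*
- *(G2) The barycenters of any $d+1$ or fewer disjoint nonempty subsets of $\Omega$ are affinely independent.*
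- *(G3) For $r\in\{0,2\}$, the set $Z_r$ is empty or has dimension at most $2d-N+1-r$.*

**Lemma 2.4.** *Let $N>d\ge2$. The configurations $(\omega^1,\dots,\omega^N)$ that are not generic lie in a closed set of Lebesgue measure zero.*

*Proof.* The differences along a forest can be prescribed arbitrarily, and so can the barycenters of disjoint sets. Hence (G1) and (G2) fail only on the zero sets of finitely many nonzero polynomials.

Condition (G3) depends only on $\mathcal W$. The map $\Omega\mapsto\mathcal W$ is a semialgebraic submersion onto the Grassmannian $G$ of $d$-dimensional subspaces of $e^\perp$. Let $k:=N-1-d$ and $s:=2d-N-r$. The elements of $G$ that contain a given $j$-dimensional subspace, for $j\le d$, form a set of codimension $jk$.

Fix $\sigma$, and consider the pairs $(\mathcal W,v)$ with $v,v\circ\sigma\in\mathcal W$, $v\circ\sigma\ne v$ and $t(v)\ge r$. Since $v$ and $v\circ\sigma$ have the same norm, there are two cases.

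- The two vectors are linearly independent. The vector $v$ ranges over a set of dimension at most $N-1-r$. These pairs therefore form a set of dimension at most $\dim G+N-1-r-2k=\dim G+s+1$.
- We have $v\circ\sigma=-v$. Up to finitely many choices, $v$ is then determined by its distinct positive entries, of which there are at most $\lfloor(N-r)/2\rfloor$. These pairs form a set of dimension at most $\dim G+\lfloor(N-r)/2\rfloor-k=\dim G+1+\lfloor s/2\rfloor$.

Both bounds are at most $\dim G+\max\{0,s+1\}$. Hence, outside a semialgebraic subset of $G$ of smaller dimension, every fiber has dimension at most $\max\{0,s+1\}$ (Bochnak et al., 1998). Taking the union over $\sigma$ gives (G3). ☐

Assume (G1) and $d\ge2$. The differences $v_i-v_j$ of an element of $\mathcal V$ can then be prescribed along any forest with at most $d$ edges, and its values can be prescribed at any $d+1$ indices. For a partition $\mathcal P$ of $[N]$ into $N-r$ blocks,

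$$\dim\{v\in\mathcal V: v\text{ is constant on each block of }\mathcal P\}=\max\{1,\,d+1-r\}.\tag{3}$$

In particular, $t(v)\le d-1$ for every nonconstant $v\in\mathcal V$. We call $v$ *maximally tied* if $t(v)=d-1$.

The hyperplanes $v_i=v_j$ divide $\mathcal V$ into relatively open cells. By (3), a nonconstant $v$ lies in a cell of codimension $t(v)$. Cells with $t=0$ are *chambers*, and we identify a chamber with the ordering $\pi$ that it induces. Cells with $t=1$ are *walls*. A wall has *type* $(A,i,j)$ if $v_i=v_j$ on it and $A$ is the set of indices with larger entries.

A set $S\subseteq[N]$ is *separable* if $S=\{i:v_i>0\}$ for some $v\in\mathcal V$. The separable sets are exactly the initial segments of chambers. By Cover (1965), their number is $2\sum_{i=0}^d\binom{N-1}i$.

## 3. Comonotonicity on Affine Random Variables

We begin with a version of Schmeidler's theorem for $\mathcal V$.

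**Theorem 3.1.** *Let $d\ge3$ and let $\Omega$ satisfy (G1). A function $\rho:\mathcal V\to\mathbb R$ satisfies (C2) and (D1) if and only if it is the restriction of a Choquet integral.*

*Proof.* Only the forward implication needs proof. On the closure of a chamber $\pi$, the function $\rho$ is additive and positively homogeneous. It therefore agrees there with a linear functional $\ell_\pi$ on $\mathcal V$.

Let $\pi$ and $\bar\pi$ share a wall on which $v_i=v_j$. The functionals $\ell_\pi$ and $\ell_{\bar\pi}$ agree on this wall, so $\ell_{\bar\pi}(v)-\ell_\pi(v)=\lambda(v_i-v_j)$ on $\mathcal V$ for a unique $\lambda$. Assign the vector $\lambda(e_i-e_j)\in\mathbb R^N$ to the step from $\pi$ to $\bar\pi$. The reverse step receives the opposite vector.

We claim that these vectors sum to zero along every closed sequence of steps. The chambers, walls and cells of codimension two correspond to the vertices, edges and two-dimensional faces of the zonotope $\sum_{i<j}[\omega^i,\omega^j]$. The cycles in the graph of a polytope are generated by its two-dimensional faces. So it suffices to consider the cycle around one cell of codimension two.

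Because $d\ge3$, this cell consists of nonconstant vectors, and hence $t=2$ on it. The sum $y$ around the cell is therefore a combination of the vectors $e_i-e_j$ along a forest with two edges. The differences of the functionals telescope, so $y'v=0$ for all $v\in\mathcal V$. Thus $\sum_iy_i\omega^i=0$, and (G1) gives $y=0$. This proves the claim.

Extend one functional $\ell_\pi$ to $\mathbb R^N$ and add the assigned vectors along paths. We obtain vectors $y^\pi\in\mathbb R^N$ that represent $\ell_\pi$ on $\mathcal V$ and change by a multiple of $e_i-e_j$ across a wall with $v_i=v_j$.

For a separable set $S$, define $c(S):=y^\pi(S)$, where $\pi$ is any chamber with initial segment $S$. To see that the choice does not matter, note that the set of $v\in\mathcal V$ with $v_i>v_j$ for all $i\in S$ and $j\notin S$ is open and convex. Any two of its chambers are joined by a segment that crosses only walls. At each of these walls the tied indices are both in $S$ or both outside it, so $y^\pi(S)$ does not change.

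Extend $c$ arbitrarily to the other sets. Its marginal vector on each chamber $\pi$ is $y^\pi$, so $C_c=\rho$ on $\mathcal V$. ☐

The next lemma describes convexity and uniqueness in this representation.

**Lemma 3.2.** *Let $d\ge2$ and let $\Omega$ satisfy (G1).*

1. *$C_c$ is convex on $\mathcal V$ if and only if $\kappa_c(A,i,j)\ge0$ for every wall type $(A,i,j)$.*
2. *$C_c$ vanishes on $\mathcal V$ if and only if there is $p\in\mathcal V^\perp$ with $c(S)=p(S)$ for all separable $S$.*
3. *$\rho_q$ is convex on $\mathcal V$ if and only if $q_1\ge\dots\ge q_N$. Moreover, the restriction of $\rho_q$ to $\mathcal V$ determines $q$.*

*Proof.* By (2), near a wall of type $(A,i,j)$ the function $C_c$ is a linear function plus $\kappa_c(A,i,j)\max\{v_i,v_j\}$. This gives the necessity in 1. For sufficiency, $C_c$ is convex along every segment that meets only chambers and walls, and hence along every segment by continuity.

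If $C_c$ vanishes on $\mathcal V$, then $\kappa_c=0$ at every wall. All chambers then have the same marginal vector $p$, and $p\in\mathcal V^\perp$. The converse in 2 is immediate.

For 3, fix $r\in[N-1]$. Join a chamber to its negative by a path that crosses only walls. The set of the $r$ largest entries must change along this path, so some wall has $|A|=r-1$. At this wall the coefficient $\kappa_c$ of $\rho_q$ is $q_r-q_{r+1}$. The first assertion now follows from 1. The second follows because these differences and $\rho_q(e)=e'q$ determine $q$. ☐

By part 2 and the count of separable sets, the restrictions of Choquet integrals to $\mathcal V$ form a vector space of dimension

$$2\sum_{i=0}^d\binom{N-1}i-1-(N-d-1)=D(N,d)+1.\tag{4}$$

This space has a simple basis. Let $\mathcal I$ consist of the sets $I\subseteq[N]$ with $2\le|I|\le d$, together with those with $|I|=d+1$ and $1\in I$.

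**Corollary 3.3.** *Let $d\ge3$ and let $\Omega$ satisfy (G1). Every $\rho$ that satisfies (C2) and (D1) on $\mathcal V$ can be written uniquely as*

$$\rho(v)=\ell(v)+\sum_{I\in\mathcal I}\lambda_I\max_{i\in I}v_i,$$

*where $\ell$ is a linear functional on $\mathcal V$ and $\lambda_I\in\mathbb R$.*

*Proof.* We use the relations of Varchenko and Gelfand (1987). Let $z_i(S):=1$ if $i\notin S$ and $z_i(S):=0$ otherwise, and let $z^I:=\prod_{i\in I}z_i$. These monomials span all functions on the separable sets.

A set $J$ of $d+2$ scenarios has an affine dependence with no zero coefficient. Let $P$ and $Q$ be its positive and negative parts. No separable set meets $J$ in exactly $P$ or exactly $Q$. Hence the polynomials $z^P\prod_{i\in Q}(z_i-1)$ and $z^Q\prod_{i\in P}(z_i-1)$ vanish on separable sets.

The first polynomial reduces the degree of any monomial of degree at least $d+2$. In the difference of the two, the terms of highest degree are $\pm z^{J-i}$ for $i\in J$. With $J=I+1$, this difference eliminates each $z^I$ with $|I|=d+1$ and $1\notin I$.

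So on separable sets every set function is a combination of the functions $1-z^I$ with $I\in\mathcal I$ or $|I|=1$. The Choquet integral of $1-z^I$ is $\max_{i\in I}v_i$, which proves existence. Uniqueness follows from (4), since $|\mathcal I|+d+1=D(N,d)+1$. ☐

Geometrically, the uncertainty set of a comonotonic coherent risk measure on $\mathcal V$ is a translate of a signed Minkowski sum of simplices spanned by scenarios. For $N=d+1$ this is the known decomposition of generalized permutahedra (Postnikov, 2009; Ardila et al., 2010).

**Example 3.1.** *Theorem 3.1 fails in the plane. Let $d=2$ and assume (G1). Then $\mathcal W$ is divided by $N(N-1)$ rays. Any choice of values on these rays and at $e$, extended linearly on each chamber, satisfies (C2) and (D1). These functions form a space of dimension $N(N-1)+1$. By (4), the Choquet integrals form a subspace of codimension $N-3$, which is positive for $N\ge4$.*

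## 4. The Case of Many Scenarios

For $N>2d$, the results of the previous section already give the classification. Let $\mathcal N\subseteq\mathcal V$ contain, for each facet of $\operatorname{conv}(\Omega)$, the vector $(x'\omega^i)_i$ for an outer normal $x$ of that facet.

**Theorem 4.1.** *Let $d\ge3$, $N>2d$ and let $\Omega$ be generic. Then every function on $\mathcal V$ satisfies (D2). The distortion risk measures on $\mathcal V$ are the restrictions of the Choquet integrals $C_c$ such that*

$$c([N])=1,\qquad\kappa_c(A,i,j)\ge0\ \text{ for all wall types},\qquad C_c(v)\le v_{[1]}\ \text{ for all }v\in\mathcal N.\tag{5}$$

*They form a polytope of dimension $D(N,d)$.*

*Proof.* By (G3), the set $Z_0$ is empty. After subtracting the mean, we see that no element of $\mathcal V$ has a twin. So (D2) holds trivially.

By Theorem 3.1, Lemma 3.2 and Theorem 2.2, the remaining axioms are equivalent to the representation $\rho=C_c$ together with (5). These conditions are linear in $c$. The set of restrictions is bounded because $\mathcal U(\rho)\subseteq\operatorname{conv}(\Omega)$.

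If $q\in\widehat\Delta^N$ is strictly decreasing and positive, then $\rho_q$ satisfies all the inequalities in (5) strictly. The polytope is therefore full dimensional in the affine space defined by $\rho(e)=1$. By (4), this space has dimension $D(N,d)$. ☐

We have $D(2d+1,d)=4^d+\binom{2d}d-d-2>4^d$, and $D(N,d)>N-1$ throughout this range. So the epsilon scalings form a lower dimensional subset of the restricted class. For instance, the worst case over any nonempty subset of the scenarios is a distortion risk measure on $\mathcal V$.

## 5. The Case of Few Scenarios

We now show that law invariance removes all of this freedom when $N<2d$. The theorem does not use convexity or monotonicity.

**Theorem 5.1.** *Let $3\le d<N<2d$ and let $\Omega$ be generic. A function $\rho:\mathcal V\to\mathbb R$ satisfies (C2), (D1) and (D2) if and only if there is $q\in\mathbb R^N$ such that*

$$\rho(v)=\sum_{r=1}^Nq_rv_{[r]}\qquad\text{for all }v\in\mathcal V.$$

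*The vector $q$ is unique.*

The reverse implication is clear, and uniqueness is part of Lemma 3.2. For the forward implication, we assume the hypotheses of the theorem and use Theorem 3.1 to write $\rho=C_c$ on $\mathcal V$.

We will show that the effect on $c$ of exchanging two scenarios $a$ and $b$ at a wall does not depend on the wall. We cannot simply transpose the entries $v_a$ and $v_b$, because the result is in general not in $\mathcal V$. Instead, we construct a line of random variables that all have twins, and follow it from one end to the other.

### 5.1. Lines of Twins

**Lemma 5.2.** *Let $u\in\mathcal V$ be maximally tied, and let $X$ be a level set of $u$ with $|X|\ge2$. Let $U$ and $L$ be the sets of indices at which $u$ is larger and smaller than on $X$. Then both functions*

$$a\mapsto c(U+a)-c(L+a)\qquad\text{and}\qquad a\mapsto c\big((U\cup X)-a\big)-c\big((L\cup X)-a\big)$$

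*are constant on $X$.*

*Proof.* We may assume $u\in\mathcal W$. Its level sets, which we call blocks, number $N-d+1\le d$.

*Step 1: a displacement.* For $i\in X$, splitting $X$ into $\{i\}$ and $X-i$ gives at most $d+1$ disjoint sets. By (G2), some element of $\mathcal V$ has sum zero on every block and is nonzero at $i$. A suitable combination of these elements gives $w\in\mathcal V$ with sum zero on every block and $w_i\neq0$ for all $i\in X$. In particular, $w$ takes both signs on $X$.

*Step 2: a line of twins.* Fix $a,b\in X$ with $w_a<0<w_b$. Order $X$ by listing $a$, then the other indices with $w_i<0$, then those with $w_i>0$, ending with $b$. Let $\sigma$ be a permutation that is this cycle on $X$ and any full cycle on each other block. Thus $\sigma(b)=a$ and $u\circ\sigma=u$.

Consider the equations

$$v_{\sigma(i)}-v_i=w_i,\qquad i\in[N].$$

Because $w$ sums to zero on each block, one equation in each cycle is redundant. The others prescribe differences along a forest with $d-1$ edges. By (G1), there is a solution $v\in\mathcal W$, and it satisfies $v\circ\sigma=v+w\in\mathcal W$. Along the cycle on $X$, the entries of $v$ first decrease and then increase back to $v_a$. So $a$ is the unique maximizer of $v$ on $X$.

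The space $\mathcal M:=\{y\in\mathcal W:y\circ\sigma\in\mathcal W\}$ contains $u$ and $v$. It is the intersection of two $d$-dimensional subspaces of $e^\perp$, so $\dim\mathcal M\ge2d-N+1$. By (G3), the set $Z_2+\mathbb Ru$ is empty or has dimension at most $2d-N$. We may therefore perturb $v$ within $\mathcal M$ so that $v\notin Z_2+\mathbb Ru$, while $a$ remains the unique maximizer on $X$.

For every $\tau\in\mathbb R$, the vector $v^\tau:=v+\tau u$ now has the twin $v^\tau\circ\sigma$ and does not belong to $Z_2$. Hence $t(v^\tau)\le1$. The entries of $v$ within each block are distinct, since otherwise a second tie would appear when indices from two different blocks meet. The line $\tau\mapsto v^\tau$ thus passes from chamber to chamber and crosses finitely many walls transversally.

*Step 3: comparing the two ends.* Define the set function $h(S):=c(S)-c(\sigma^{-1}(S))$. By (D2),

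$$C_h(v^\tau)=\rho(v^\tau)-\rho(v^\tau\circ\sigma)=0\qquad\text{for all }\tau.$$

By (2), the slope of the left side changes by $\kappa_h(A,i,j)\,|u_i-u_j|$ at a wall of type $(A,i,j)$. So $\kappa_h$ vanishes at every wall that the line crosses. By (2) again, $h$ has the same marginal vector on all chambers along the line.

For large $\tau$, the index $a$ is preceded exactly by $U$. Since $\sigma$ preserves $U$, the marginal of $a$ is

$$h(U+a)-h(U)=c(U+a)-c(U+b).$$

For large $-\tau$, the index $a$ is preceded exactly by $L$, and its marginal is $c(L+a)-c(L+b)$. These two numbers are equal. So the first function in the statement agrees at any two indices of $X$ where $w$ has opposite signs. It is therefore constant on $X$.

For the second function, take $w_a>0>w_b$ and list the indices with $w_i>0$ first, again starting with $a$ and ending with $b$. Then $a$ is the unique minimizer of $v$ on $X$. For large $\tau$ its marginal is

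$$h(U\cup X)-h\big((U\cup X)-a\big)=c\big((U\cup X)-b\big)-c\big((U\cup X)-a\big).$$

For large $-\tau$ the same formula holds with $L$ in place of $U$, and we conclude as before. ☐

### 5.2. Exchanging Two Scenarios

Fix distinct $a,b\in[N]$ and let $E:=[N]\setminus\{a,b\}$. The space $\mathcal H:=\{v\in\mathcal V:v_a=v_b=0\}$ has dimension $d-1\ge2$. For nonzero $v\in\mathcal H$ let

$$F^-(v):=\{i\in E:v_i>0\},\qquad F^+(v):=\{i\in E:v_i\ge0\}.$$

We call $(F^-(v),F^+(v))$ an *interval*, and we let $\mathcal F_{ab}$ be the family of all the sets $F^-(v)$.

A nonzero $v\in\mathcal H$ vanishes at no more than $d$ indices, so its zero entries in $E$ can be perturbed independently within $\mathcal H$. Consequently,

$$(F_1,F_2)\text{ is an interval whenever }F^-(v)\subseteq F_1\subseteq F_2\subseteq F^+(v).\tag{6}$$

In particular, both ends of every interval belong to $\mathcal F_{ab}$.

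**Lemma 5.3.** *The function $\delta(F):=c(F+a)-c(F+b)$ is constant on $\mathcal F_{ab}$.*

*Proof.* Form a graph on $\mathcal F_{ab}$, with loops allowed, by joining $F^-(u)$ to $F^+(u)$ for every maximally tied $u\in\mathcal H$. We show that this graph is connected and has a loop.

*Step 1: every interval $(F_1,F_2)$ admits a maximally tied $u\in\mathcal H$ with $F^-(u)=F_1$ and $F^+(u)\supseteq F_2$.* Let $v$ define the interval, and let

$$K:=\{y\in\mathcal H:y_i\ge y_j\text{ whenever }v_i\ge v_j\}.$$

This is a pointed polyhedral cone that contains $v$. A generator $u$ of an extreme ray of $K$ spans the space of elements of $\mathcal H$ that share its ties. By (3), it is maximally tied. Comparing entries with $u_a=0$ shows that $F^-(u)\subseteq F_1$ and $F^+(u)\supseteq F_2$.

If $F_1$ is empty, any extreme ray will do. Otherwise, let $i$ minimize $v_i$ over $F_1$. Since $v$ is a nonnegative combination of generators, one of them has $u_i>0$. This generator is positive on all of $F_1$.

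*Step 2: the graph is connected.* We first show that the two ends of every interval $(F_1,F_2)$ lie in the same component. We use downward induction on $|F_1|$. If $F_1=F_2$ there is nothing to prove. Otherwise, Step 1 gives an edge from $F_1$ to $F_3:=F^+(u)\supseteq F_2$. By (6), the pair $(F_2,F_3)$ is an interval. Since $|F_2|>|F_1|$, the induction hypothesis connects $F_2$ to $F_3$, and hence to $F_1$.

For $y$ near a nonzero $v\in\mathcal H$ we have $F^-(v)\subseteq F^-(y)\subseteq F^+(v)$. By (6), the component of $F^-(v)$ is therefore a locally constant function of $v$. Since $\mathcal H\setminus\{0\}$ is connected, so is the graph.

*Step 3: the graph has a loop.* We have $|E|\ge d-1$. Choose a nonzero $u\in\mathcal H$ that is constant on some $d-1$ indices of $E$. Together with $u_a=u_b$, this gives $t(u)\ge d-1$. So $u$ is maximally tied and has no other ties. In particular, it vanishes only at $a$ and $b$, and $F^-(u)=F^+(u)$.

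*Step 4: conclusion.* Let $u\in\mathcal H$ be maximally tied. Apply Lemma 5.2 to its zero set $X$, for which $U=F^-(u)$ and $L=E\setminus F^+(u)$. Comparing the values of the two functions at $a$ and $b$ gives

$$\delta\big(F^-(u)\big)=\delta\big(E\setminus F^+(u)\big),\qquad\delta\big(F^+(u)\big)=\delta\big(E\setminus F^-(u)\big).$$

So along each edge of the graph, the two coordinates of the pair $(\delta(F),\delta(E\setminus F))$ are exchanged. At the loop they are equal. By connectedness, the pair is the same at every vertex. ☐

*Proof of Theorem 5.1.* Let $\delta_{ab}$ be the constant in Lemma 5.3, so that $\delta_{ba}=-\delta_{ab}$. Let $a,b,j$ be distinct. Because $d\ge3$, some nonzero $v\in\mathcal V$ vanishes at all three indices. The set $\{i:v_i>0\}$ belongs to $\mathcal F_{ab}$, $\mathcal F_{bj}$ and $\mathcal F_{ja}$, and evaluating on it gives $\delta_{ab}+\delta_{bj}+\delta_{ja}=0$. Hence there is $m\in\mathbb R^N$ with $e'm=0$ and $\delta_{ab}=m_a-m_b$ for all $a\ne b$.

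Let $\bar c(S):=c(S)-m(S)$. If a wall has type $(A,a,b)$, then $A\in\mathcal F_{ab}$, and so $\bar c(A+a)=\bar c(A+b)$. These are the only initial segments that change across the wall. The value of $\bar c$ on the $r$-th initial segment is therefore the same number $\gamma_r$ for all chambers. With $q_r:=\gamma_r-\gamma_{r-1}$ we obtain

$$\rho(v)=\rho_q(v)+m'v\qquad\text{for all }v\in\mathcal V.$$

It remains to show that $m\in\mathcal V^\perp$. Both $\rho$ and $\rho_q$ satisfy (D2), so $m'w=0$ whenever $w$ is the difference of two twins.

Apply (G2) to the sets $\{1\},\dots,\{d\}$ and $[N]\setminus[d]$. It gives a basis $w^1,\dots,w^d$ of $\mathcal W$ such that $w^j$ vanishes on $[d]-j$. Since $N-d\le d-1$, each $w^j$ is supported on a set $T$ of $d$ indices, and $w^j(T)=0$. Let $\sigma$ be a full cycle on $T$ that fixes all other indices. As in Step 2 of Lemma 5.2, there is $v\in\mathcal V$ with $v\circ\sigma=v+w^j$. Hence $m'w^j=0$ for every $j$. Together with $m'e=0$, this completes the proof. ☐

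### 5.3. Uncertainty Sets and Extensions

Adding the remaining axioms turns the inclusion in Corollary 5.5(2) of Lagos et al. (2015) into an equality.

**Corollary 5.4.** *Let $3\le d<N<2d$ and let $\Omega$ be generic.*

1. *The distortion risk measures on $\mathcal V$ are exactly the functions $\rho_q$ with $q$ admissible. Their uncertainty sets are exactly the scaled permutahulls $\Pi_q$, with $q\in\check\Delta^N$, that lie in $\operatorname{conv}(\Omega)$.*
2. *Each of them has a unique extension to $\mathbb R^N$ that satisfies (C1)–(C3), (D1) and (D2). This extension satisfies (C4) if and only if $q_N\ge0$.*
3. *An admissible $q$ with $q_N<0$ exists if and only if $N\ge d+2$.*

*Proof.* By Theorem 5.1, a distortion risk measure on $\mathcal V$ equals $\rho_q$ for some $q$. Property (C3) gives $e'q=1$, and Lemma 3.2 shows that $q$ is nonincreasing. Part 1 then follows from Theorem 2.2.

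The function $\rho_q$ is an extension as in part 2, and it is monotone on $\mathbb R^N$ exactly when $q_N\ge0$. Any other such extension is linear on the cone of sorted vectors, so it equals $\rho_{\bar q}$ for some $\bar q$. Lemma 3.2 gives $\bar q=q$.

If $N=d+1$, then $\mathcal V=\mathbb R^N$ and admissibility forces $q_N\ge0$. If $N\ge d+2$, let $q=(1,\dots,1,0)'/(N-1)$. Any $N-1$ scenarios affinely span $\mathbb R^d$, so $\Pi_q$ lies in the interior of $\operatorname{conv}(\Omega)$. A slight expansion $\epsilon q+(1-\epsilon)e/N$ with $\epsilon>1$ is then admissible and has a negative last entry. ☐

The next example shows that genericity cannot be replaced by the usual assumption that every $d+1$ scenarios are affinely independent.

**Example 5.1.** *Let $d\ge3$ and $N=d+2$. Let $\Omega$ consist of the vertices of a simplex and its barycenter $\omega^N$. The mean of $v\in\mathcal V$ is $v_N$. The mean-semideviation $\rho(v)=\mathbb E[v]+\mathbb E[(v-\mathbb E[v])^+]$ satisfies (C1)–(C4) and (D2), and on $\mathcal V$ it equals*

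$$v_N+\frac1N\sum_i\big(\max\{v_i,v_N\}-v_N\big).$$

*It therefore also satisfies (D1) on $\mathcal V$.*

*Since $N\ge5$, for every $r\in[N-1]$ there is $v\in\mathcal V$ whose only tie is in positions $r$ and $r+1$ and does not involve the index $N$. Near this vector $\rho$ is linear. A representation $\rho=\rho_q$ would thus force $q_r=q_{r+1}$ for all $r$, and $\rho$ would be the mean. So $\rho$ is a distortion risk measure on $\mathcal V$ that is not an epsilon scaling.*

Our arguments do not decide the case $N=2d$. There, (G3) confines the centered random variables with twins to finitely many lines through the origin, so the families used in Lemma 5.2 do not exist. Theorem 3.1 still applies, and (D2) adds finitely many linear equations to (5). We do not know whether these equations always force the conclusion of Theorem 5.1.

## 6. Computational Complexity

Using an epsilon scaling as a restricted distortion risk measure requires checking that it is admissible. Lagos et al. (2015) observed that the standard containment tests may be inefficient for this task. We show that the task itself is hard. In this section $\Omega$ need not be generic, and $d$ is part of the input.

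**Proposition 6.1.** *Given rational $\Omega$ and rational $q\in\check\Delta^N$, deciding whether $q$ is admissible is coNP-complete. This holds even if $\Omega=-\Omega$ and $\rho_q$ is an epsilon scaling of $\mathrm{CVaR}_{1/2}$, the mean of the largest half of the outcomes.*

*Proof.* If $q$ is not admissible, then $\sum_iq_{\sigma(i)}\omega^i\notin\operatorname{conv}(\Omega)$ for some permutation $\sigma$. This can be verified by linear programming, so the problem is in coNP.

For hardness, take a simple graph on $[d]$ with $m$ edges and maximum cut size $M$. Let $\Omega$ consist of the points $\pm e_i$ for $i\in[d]$ and the points $\pm(e_i-e_j)/2$ for the edges $ij$. For $v=(x'\omega)_{\omega\in\Omega}$ we have $\mathbb E[v]=0$, $v_{[1]}=\|x\|_\infty$ and

$$\mathrm{CVaR}_{1/2}(v)=\frac1{d+m}\Big(\sum_i|x_i|+\frac12\sum_{ij}|x_i-x_j|\Big),$$

where the second sum is over the edges.

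This convex function attains its maximum over the cube $[-1,1]^d$ at a vertex, and the maximum is $(d+M)/(d+m)$. So the scaling by $\epsilon$ is admissible if and only if $\epsilon(d+M)\le d+m$. For $\epsilon=(d+m)/(d+k)$, this says that $M\le k$. Deciding this inequality is coNP-complete (Garey et al., 1976). ☐
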